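# On intersections of mixing sets with few random factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint chance constraint with $d$ rows and $n$ equally likely right-hand-side scenarios defines an intersection of mixing sets with a cardinality constraint. Küçükyavuz gave a compact extended formulation of its convex hull when all rows order the scenarios alike, as they do when they all increase with one random factor. We determine how many factors can be allowed when the right-hand side is an affine function of them. Let $N=n+d$, and allow scenarios to repeat. With two factors, the hull always has a polynomial-size formulation. With three factors, exact linear formulations can require size $N^{\Omega(\sqrt{\log N})}$, even after the scenario variables are projected out. Linear optimization then has no polynomial algorithm unless FPT = W[1]. For the projected hull, the worst-case size is $N^{\Theta(\sqrt k)}$ when $k$ distinct scenarios suffice to support each efficient point and $k$ is at most a small multiple of $\log N$. Three factors always admit size $N^{O(\sqrt d)}$, whereas four can require $1.5^{d/2}$ with $n=d^2/2$.

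**Key words:** Chance constraints, mixing sets, extended formulations, lower bounds, factor models.

## 1. Introduction

A reliability requirement often involves many inequalities but few sources of uncertainty. For example, the demands in all periods of a planning horizon may be determined by a random level, trend and seasonal amplitude. In this paper, we ask whether such structure leads to compact convex hull formulations. We show that it does for two random factors and that it does not for three.

Luedtke et al. (2010) formulate chance constraints with random right-hand sides using the mixing sets of Günlük and Pochet (2001). They prove NP-hardness when the number of factors is unrestricted. Küçükyavuz (2012) gives compact hull formulations for one row with equal probabilities, and for any number of rows that order the scenarios alike. Abdi and Fukasawa (2016), Zhao et al. (2017) and Davarnia and Rahimian (2025) give further valid inequalities.

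For several rows, the disjunctive formulations of Sen (1992) and Vielma et al. (2012) grow exponentially with the number of rows treated together. Kılınç-Karzan et al. (2022) describe hulls of joint mixing sets in which the cardinality constraint enters only through lower bounds. See Küçükyavuz and Jiang (2022) for a survey. To our knowledge, the literature does not determine for which numbers of factors a compact hull formulation exists.

Let $\xi$ take the values $\mathbf h^1,\dots,\mathbf h^n\in\mathbb R^d$, where $\mathbf h^i=(h_{1i},\dots,h_{di})$ and each scenario has probability $1/n$. Values may repeat. Write $[a,b]$ for the integers from $a$ to $b$. For a risk level $\tau<1$, let $p=\lfloor n\tau\rfloor$ and

$$\mathcal Q=\Big\{(y,z)\in\mathbb R^d\times\{0,1\}^n:\ \sum_{i=1}^n z_i\le p,\quad y\ge \mathbf h^i\text{ whenever }z_i=0\Big\},$$

$$\mathcal Y=\operatorname{proj}_y\mathcal Q=\{y:\ P(y\ge\xi)\ge1-\tau\}.$$

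For nonnegative data, $\mathcal Q$ is the set $\cap_t\mathcal Q_t$ of Küçükyavuz (2012). The instance has **$r$ factors** if there are points $\zeta_i\in\mathbb R^r$ and affine functions $\ell_t$ such that

$$h_{ti}=\ell_t(\zeta_i),\qquad t\in[1,d],\ i\in[1,n].$$

Its **size** is $N=n+d$. The extension complexity $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear extended formulation of $P$. We prove the following bounds on $\operatorname{xc}(\operatorname{conv}\mathcal Q)$.

| Factors | Every instance | Some instances |
|---|---|---|
| at most 2 | $N^{O(1)}$ | |
| 3 | $N^{O(\sqrt d)}$ | $N^{\Omega(\sqrt{\log N})}$, already for $\operatorname{conv}\mathcal Y$ |
| 4 | | at least $1.5^{d/2}$, with $n=d^2/2$ |

The main result is the three-factor lower bound. With four factors, arbitrary pairs of rows can be made to interact, and a clique reduction applies. With three factors, the pattern of interactions is planar. Moreover, the cost of covering a set of scenarios is submodular, so all hardness must come from the single cardinality constraint. We use that constraint to force $\Theta(\log N)$ separate choices, each among $N^{\Omega(1)}$ alternatives, and connect the choices in a planar grid.

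**Outline.** Section 2 collects definitions and earlier results. Section 3 proves the lower bound for three factors. Section 4 gives formulations for two and three factors and shows in what sense the lower bound is tight. Section 5 treats four factors, and Section 6 states what remains open.

## 2. Mixing sets with few random factors

Call $S\subseteq[1,n]$ *feasible* if $|S|\ge n-p$. Let $y_t(S)=\max_{i\in S}h_{ti}$, and let $z(S)$ be the indicator vector of the complement of $S$. Then

$$\operatorname{conv}\mathcal Q=\operatorname{conv}\{(y(S),z(S)):S\text{ feasible}\}+(\mathbb R^d_+\times\{\mathbf 0\}).\tag{1}$$

The minimal points of $\mathcal Y$ are the $(1-\tau)$-efficient points of Prékopa (1990). The **support number** of an instance is the least $k$ such that every efficient point equals $y(S)$ for a feasible set $S$ containing at most $k$ distinct scenario vectors. Thus $k\le n-p$.

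Adding a constant to a row translates $\mathcal Q$, so we allow negative data. Extension complexity does not increase under taking faces or affine images.

**Theorem 1** (Küçükyavuz, 2012, Theorem 9). *If $h_{t1}\ge\dots\ge h_{tn}$ for every $t$, then $\operatorname{xc}(\operatorname{conv}\mathcal Q)=O(n(p+1)+d)$.*

Theorem 1 covers one factor with nonnegative coefficients. Our lower bounds use the correlation polytope $\mathrm{COR}(m)=\operatorname{conv}\{aa^\top:a\in\{0,1\}^m\}$, whose extension complexity was first shown to be exponential by Fiorini et al. (2015).

**Theorem 2** (Kaibel and Weltge, 2015). $\operatorname{xc}(\mathrm{COR}(m))\ge1.5^m$.

With two factors, it is already insufficient to convexify the rows separately.

**Example 1.** Let $n=5$ and $p=3$, with rows $(1,1,0,0,0)$ and $(1,1,1,0,0)$. Checking the three values of $z_4+z_5$ shows that $y_1+y_2\ge z_4+z_5$ is valid. It cuts off
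$$y=(\tfrac12,\tfrac34),\qquad z=(\tfrac12,\tfrac12,\tfrac12,\tfrac34,\tfrac34).$$
This point lies in both single-row hulls. For the first row, discard the sets $\{1,2,4\},\{1,2,5\},\{3,4,5\}$ with weights $\frac14,\frac14,\frac12$. For the second, discard $\{1,2,3\},\{1,4,5\},\{2,4,5\},\{3,4,5\}$ with equal weights.

The two rows are ordered alike. Hence Corollary 10 of Küçükyavuz (2012), which equates the joint hull with the intersection of the single-row hulls in this case, does not hold as stated. Theorem 1 is unaffected. □

## 3. A lower bound for three factors

**Theorem 3.** *Fix a rational $\tau\in(0,1)$. For all integers $m\ge2$ and $g\ge m^2$, there is a three-factor instance with risk level $\tau$, size $N\le2^{O(g)}$ and support number at most $4m^2+1$ such that*
$$\operatorname{xc}(\operatorname{conv}\mathcal Q)\ge\operatorname{xc}(\operatorname{conv}\mathcal Y)\ge1.5^{mg}.$$
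*For $g=m^2$, this bound is $N^{\Omega(\sqrt{\log N})}$. The constants depend only on $\tau$.*

We encode the grid tiling problem of Marx (2007) in the following form. A *grid problem* consists of nonempty relations $R_{ij}\subseteq[1,q]^2$ for $i,j\in[1,m]$. A *solution* is a choice of $x_1,\dots,x_m,x'_1,\dots,x'_m$ with $(x_i,x'_j)\in R_{ij}$ for all $i,j$.

**Proposition 4.** *Fix a rational $\tau\in(0,1)$. Given a grid problem, one can construct in time $2^{O(m^2)}q^{O(1)}$ a rational three-factor instance with risk level $\tau$, a vector $c>\mathbf 0$ and a number $c_0$ with these properties.*

1. *The inequality $c^\top y\ge c_0$ is valid for $\mathcal Y$, and the points of $\mathcal Y$ attaining equality correspond bijectively to the solutions.*
2. *For each $i,j$ and each $(x,x')\in R_{ij}$, some coordinate of $y$ equals, at those points, the indicator of $(x_i,x'_j)=(x,x')$.*
3. *The support number is at most $4m^2+1$.*

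Sections 3.1–3.3 prove the proposition.

### 3.1. Sites, tokens and weights

For each $(i,j)$, define two *sites* in $\mathbb Z^2$, of signs $-1$ and $+1$:
$$v^-_{ij}=(j-i,\ i+j),\qquad v^+_{ij}=(j-i,\ i+j+1).$$
These $s=2m^2$ sites are distinct. A site $v$ of sign $\chi$ has three *links*, of types 1, 2 and 3:
$$e_1(v)=\{v,v+(\chi,0)\},\quad e_2(v)=\{v,v-(\chi,0)\},\quad e_3(v)=\{v,v-(0,\chi)\}.$$
If both ends of a link are sites, then it is a link of both, with the same type. Specifically:

- type 1 joins $v^+_{ij}$ to $v^-_{i,j+1}$;
- type 2 joins $v^+_{ij}$ to $v^-_{i+1,j}$;
- type 3 joins $v^+_{ij}$ to $v^-_{ij}$.

At each of the sites $v^\pm_{ij}$, place one *token* $\theta$ for every $(x,x')\in R_{ij}$. Put $D=5q^2$, and associate with the token the integers
$$\alpha=D+x,\qquad\beta=D+5qx',$$
both between $D$ and $2D$. Its three *codes* are the positive integers
$$\lambda_1(\theta)=\alpha^2,\qquad\lambda_2(\theta)=\beta^2,\qquad\lambda_3(\theta)=6\alpha^2+6\beta^2-4\alpha\beta.$$

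**Lemma 5.** *The code $\lambda_1$ determines $x$, and $\lambda_2$ determines $x'$. Each of $\lambda_3$ and $\alpha/\beta$ determines $(x,x')$.*

*Proof.* The first statement is immediate. For $D\le\alpha,\beta\le2D$, both partial derivatives of $\lambda_3$ lie between $4D$ and $20D$. Changing $x'$ therefore changes $\lambda_3$ by at least $20qD$. Changing $x$ changes it by a nonzero amount of at most $20(q-1)D$, so the two changes cannot cancel. Similarly, changing $x'$ changes $\ln\beta$ by at least $5q/(2D)$, while changing $x$ changes $\ln\alpha$ by a nonzero amount less than $q/D$. □

Number the sites $0,\dots,s-1$ and put $M=s2^s$. If $v$ is site number $j$, give each of its tokens the *weight* $w_v=M+2^j$. Such weights are a familiar device in subset-sum reductions. Let
$$\bar w=\sum_vw_v=sM+2^s-1.$$

**Lemma 6.** *A set of tokens has total weight $\bar w$ if and only if it contains exactly one token at each site. Any $s+1$ tokens weigh more than $\bar w$.*

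*Proof.* Any $s+1$ tokens weigh more than $(s+1)M>\bar w$, and any $s-1$ tokens weigh less than $sM$. A set of weight $\bar w$ thus has $s$ tokens, and it expresses $2^s-1$ as a sum of $s$ powers of two. If two of these powers were equal, repeated merging would give a binary expansion of $2^s-1$ with fewer than $s$ ones. Hence each site occurs once. The converse is immediate. □

### 3.2. Realization with three factors

We use one row for each link and one for each token. We use one point for each token and one further point, called an *anchor*, for each site.

**Lemma 7.** *There are rational points in $\mathbb R^3$ for the tokens and anchors, and rational affine functions $\ell_e,\ell_\theta$ for the links and tokens, computable in time polynomial in $m$ and $q$, such that:*

*(a) the maximum of each function over the anchors is $0$;*

*(b) if $e$ has type $l$, then $\ell_e$ equals $\lambda_l(\theta)$ at every token $\theta$ whose site is in $e$, and is nonpositive at all other tokens;*

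*(c) $\ell_\theta$ equals $1$ at $\theta$ and is nonpositive at all other tokens;*

*(d) the third coordinate of every gradient is positive.*

*Proof.* Let $L>0$, to be chosen last. For $u\in\mathbb Z^2$, put $\hat u=L(u_1,u_2,-|u|^2)$. The anchor of site $v$ is $\hat v$.

*Link rows.* For $e=\{v,v'\}$, define
$$\ell_e(\zeta)=(v+v',1)^\top\zeta-L\,v^\top v'.$$
Writing $\Delta=u-v$, we obtain
$$\ell_e(\hat u)=-L\big(|\Delta|^2-\Delta^\top(v'-v)\big).\tag{2}$$
Since $v'-v$ is a signed unit vector and $\Delta$ is integral, this value is $0$ for $u\in e$ and at most $-L$ otherwise.

*Token points.* The vectors $(\chi,0),(-\chi,0),(0,-\chi)$ are affinely independent. Hence the gradients of the three link rows at a site are linearly independent. For a token $\theta$ at $v$, let $\hat v+\delta_\theta$ be the unique point satisfying
$$\ell_{e_l(v)}(\hat v+\delta_\theta)=\lambda_l(\theta),\qquad l=1,2,3.$$
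The displacement $\delta_\theta$ does not depend on $L$.

*Token rows.* Let $\theta$ be a token at $v$ with parameters $\alpha_0,\beta_0$, and let $\eta=(2D)^{-4}$. Define
$$\psi_\theta=\Big(3-\frac{\beta_0}{\alpha_0}+\eta\Big)\ell_{e_1(v)}+\Big(3-\frac{\alpha_0}{\beta_0}\Big)\ell_{e_2(v)}-\frac12\ell_{e_3(v)}.$$
Then $\psi_\theta(\hat v)=0$. At a token of the same site with parameters $\alpha,\beta$, its value is
$$\eta\alpha^2-\frac{(\beta_0\alpha-\alpha_0\beta)^2}{\alpha_0\beta_0}.\tag{3}$$
At $\theta$, this equals $\eta\alpha_0^2$, which lies in $(0,1)$. At any other token of the site, Lemma 5 shows that the numerator in (3) is a positive integer. The value is then at most $(2D)^{-2}-(2D)^{-2}=0$.

Now let $u\in\mathbb Z^2\setminus\{v\}$. By (2), the values $\ell_{e_1(v)}(\hat u)$ and $\ell_{e_2(v)}(\hat u)$ are nonpositive and sum to $-2L|\Delta|^2$. Their coefficients in $\psi_\theta$ are at least $1$. Also $-\frac12\ell_{e_3(v)}(\hat u)\le L|\Delta|^2$. Therefore $\psi_\theta(\hat u)\le-L$. Set $\ell_\theta=\psi_\theta/(\eta\alpha_0^2)$, so that $\ell_\theta(\hat u)\le-L$ as well.

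*Choice of $L$.* No gradient depends on $L$. Choose an integer $L$ larger than $|b^\top\delta_\theta|$ for all row gradients $b$ and tokens $\theta$. A row that is at most $-L$ at an anchor is then negative at every token of that site. This proves (a)–(c).

The third gradient coordinate is $1$ for $\ell_e$ and at least $3/2$ for $\psi_\theta$, which proves (d). All numbers have $O(\log(mq))$ bits. □

### 3.3. The chance constraint and its optimal face

*Proof of Proposition 4.* Take $w_v$ copies of each token point at each site $v$, giving $n_0$ scenarios. Put $p=n_0-\bar w\ge0$, and add $p+1$ copies of every anchor. We adjust the risk level at the end.

A vector $y$ lies in $\mathcal Y$ exactly when it covers every anchor and a set of tokens of total weight at least $\bar w$. For a set $T$ of tokens, let $y^T$ be the smallest vector covering $T$ and the anchors. By Lemma 7, $y^T_\theta$ is the indicator of $\theta\in T$. For a link $e$ of type $l$, the coordinate $y^T_e$ is the largest code $\lambda_l$ of a token of $T$ at an end of $e$, or $0$ if there is none. Thus
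$$\mathcal Y=\bigcup_{T:\ w(T)\ge\bar w}\big(y^T+\mathbb R^d_+\big).\tag{4}$$

Let $\Gamma=1+\sum_\theta\sum_l\lambda_l(\theta)$ and $c_0=\Gamma\bar w$. Let $c_e$ be the number of sites in the link $e$. For a token $\theta$ at $v$, let
$$c_\theta=\Gamma w_v-\sum_{l=1}^3\lambda_l(\theta).$$
All these coefficients are positive, so it suffices to examine the points $y^T$ in (4). We have
$$c^\top y^T=\Gamma w(T)+\sum_v\sum_{l=1}^3\Big(y^T_{e_l(v)}-\sum_{\theta\in T\text{ at }v}\lambda_l(\theta)\Big).\tag{5}$$
The double sum exceeds $-\Gamma$. Hence $w(T)\ge\bar w+1$ implies $c^\top y^T>c_0$.

If $w(T)=\bar w$, then $T$ has one token at each site by Lemma 6. Every bracket in (5) is then nonnegative. All brackets vanish exactly when, for each link joining two sites, the two chosen tokens have the same code of that link's type.

By Lemma 5, the type 3 conditions say that both sites of $(i,j)$ choose the same pair. The type 1 conditions say that its first entry depends only on $i$. The type 2 conditions say that its second entry depends only on $j$. This proves property 1, and the coordinates $y_\theta$ give property 2.

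Every efficient point is $y^T$ for an inclusion-minimal $T$ with $w(T)\ge\bar w$. Such a set has at most $s+1$ tokens. Their copies and those of the $s$ anchors form a feasible set, which proves property 3.

To obtain risk level $\tau$, let $n$ be the current number of scenarios and put
$$n'=\lceil n/\min\{\tau,1-\tau\}\rceil,\qquad J=\lfloor\tau n'\rfloor-p,\qquad J'=n'-n-J.$$
Both $J$ and $J'$ are nonnegative. By Lemma 7(d), a point sufficiently far up the third axis gives a scenario that dominates all the others. Add $J$ copies of it and $J'$ more copies of an anchor.

Now $p+J$ violations are allowed. A vector either covers the new point, and hence every scenario, or spends $J$ violations on it. So $\mathcal Y$ is unchanged. The sets used for property 3, with the extra anchor copies, remain feasible. □

### 3.4. Consequences

*Proof of Theorem 3.* Let $q=2^g$ and identify $[1,q]$ with $\{0,1\}^g$. Take $R_{ii}=\{(x,x):x\in[1,q]\}$, and $R_{ij}=[1,q]^2$ for $i\ne j$. Solutions then correspond to vectors $a=(x_1,\dots,x_m)\in\{0,1\}^{mg}$.

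By Proposition 4, the face $c^\top y=c_0$ of $\operatorname{conv}\mathcal Y$ is the convex hull of the corresponding points. The product of a bit of $x_i$ and a bit of $x_j$ is a sum of coordinates from property 2, namely those of the pairs in $R_{ij}$ in which both bits are $1$. Hence the face maps linearly onto $\mathrm{COR}(mg)$, and Theorem 2 applies.

The size is $2^{O(m^2)}q^{O(1)}=2^{O(g)}$. For $g=m^2$, we have $\log N=O(m^2)$, and the lower bound is $1.5^{m^3}$. □

The rows can all be taken to be blends, in the sense of Küçükyavuz (2012), of three nonnegative rows. Indeed, a linear change of factors replaces each gradient $(b_1,b_2,b_3)$ by $(b_1+\mu b_3,\ b_2+\mu b_3,\ b_3)$, which is positive for large $\mu$. Translating the factor points into the positive orthant and deleting the constant terms of the rows only translates $\mathcal Y$.

**Corollary 8.** *Fix a rational $\tau\in(0,1)$, and consider $\min\{c^\top y:P(y\ge\xi)\ge1-\tau\}$ with $c>\mathbf 0$, three factors and an explicit list of equally likely scenarios. This problem has no polynomial-time algorithm unless FPT = W[1]. Under the exponential time hypothesis, it has no algorithm with running time $I^{o(\sqrt{\log I})}$, where $I$ is the input length.*

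*Proof.* Given a simple graph on $[1,q]$ with at least one edge, let $R_{ii}$ be equality and let $R_{ij}$ be adjacency for $i\ne j$. The grid problem is solvable exactly when the graph has an $m$-clique. By Proposition 4, a polynomial algorithm would decide this in time $2^{O(m^2)}q^{O(1)}$, giving FPT = W[1].

Next, take a graph with $m^3$ vertices, adding isolated vertices if necessary, and split it into $m$ blocks of size $m^2$. Let $q=3^{m^2}$ index the assignments of three colors to a block. Let $R_{ii}$ contain the pairs $(x,x)$ for which $x$ is proper on block $i$. For $i\ne j$, let $R_{ij}$ contain the pairs with no monochromatic edge between blocks $i$ and $j$.

If a relation is empty, the graph is not 3-colorable. Otherwise Proposition 4 gives an equivalent instance with $I=2^{O(m^2)}$. The stated running time would decide 3-colorability in time $2^{o(m^3)}$, contradicting the hypothesis (Impagliazzo et al., 2001). □

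## 4. Extended formulations for two and three factors

**Theorem 9.** *Every instance with at most two factors satisfies $\operatorname{xc}(\operatorname{conv}\mathcal Q)\le N^{O(1)}$. Every three-factor instance with support number $k$ satisfies*
$$\operatorname{xc}(\operatorname{conv}\mathcal Q)\le N^{O(\sqrt d)},\qquad\operatorname{xc}(\operatorname{conv}\mathcal Y)\le N^{O(\sqrt k)}.$$

We enclose the retained points in a polytope and build that polytope one vertex at a time. This extends the polygon dynamic programming of Eppstein et al. (1992). Enumerating separators of an unknown planar structure is an idea used by Marx and Pilipczuk (2022). To obtain an exact hull, we must also ensure that each scenario is considered at most once along every path of the dynamic program.

Let $b_t$ be the gradient of $\ell_t$. A row with $b_t=\mathbf 0$ contributes one separate inequality, so assume there is none. Represent equal scenarios by equal points. Fix $\varepsilon>0$ smaller than every positive difference between two entries of a row. A polytope $P\subset\mathbb R^r$ *encloses* a feasible set $S$ if
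$$\zeta_i\in\operatorname{int}P\quad(i\in S),\qquad\max_P\ell_t<y_t(S)+\varepsilon\quad(t\in[1,d]).$$

**Proposition 10.** *Let $r\in\{2,3\}$, and let $\mathcal H$ be a finite family of closed halfspaces in $\mathbb R^r$. Let $\mathcal S$ be a family of feasible sets, each enclosed by an intersection of at most $f$ members of $\mathcal H$. Then some polytope $\mathcal D\subseteq\operatorname{conv}\mathcal Q$ contains $(y(S),z(S))$ for every $S\in\mathcal S$ and satisfies*
$$\operatorname{xc}(\mathcal D)\le(|\mathcal H|+n)^{O(W)},$$
*where $W=2$ for $r=2$ and $W=O(\sqrt f)$ for $r=3$.*

*Proof.* **Step 1: general position.** Enclosure is preserved by small perturbations of the halfspaces. We may therefore assume that:

- any $r$ of their normals are linearly independent;
- no $b_t$ lies in the span of $r-1$ normals;
- no $r+1$ bounding hyperplanes share a point;
- no $\zeta_i$ lies on a bounding hyperplane.

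Choose a set $\Omega$ with one point in each relatively open face of the hyperplane arrangement, including its vertices and full-dimensional cells. Then $|\Omega|=O(|\mathcal H|^r)$. For each $i$, choose a point $\zeta'_i$ in the same open cell as $\zeta_i$ and outside the affine hull of every $r$ points of $\Omega$.

**Step 2: corners.** A *marked polytope* is a full-dimensional polytope $P$ cut out by members of $\mathcal H$, together with a point of $\Omega$ in the relative interior of each nonempty face. Every full-dimensional polytope cut out by members of $\mathcal H$ is simple and can be marked.

Identify a face with the set $\rho\subseteq\mathcal H$ of facets containing it, and denote its mark by $\omega_\rho$. The *corner* at a vertex $\sigma$ consists of $\sigma$ and the marks $\omega_\rho$ for $\rho\subseteq\sigma$. For $H\in\sigma$ and $\rho\subseteq\sigma$,
$$\omega_\rho\in\partial H\ \text{ if }H\in\rho,\qquad\omega_\rho\in\operatorname{int}H\ \text{ if }H\notin\rho.\tag{6}$$

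Let $C_\sigma$ be the cone generated by the outer normals of $\sigma$. The corner *owns row $t$* if $b_t\in C_\sigma$. It assigns to that row the largest entry $h_{ti}$ not exceeding $\ell_t(\omega_\sigma)$, or the smallest entry if there is none. Each row is owned by exactly one corner of $P$, and that corner maximizes $\ell_t$ over $P$.

The corner *owns scenario $i$* if $\zeta'_i$ lies in one of the simplices
$$\operatorname{conv}\{\omega_{\rho_0},\dots,\omega_{\rho_r}\},\qquad\emptyset=\rho_0\subsetneq\dots\subsetneq\rho_r=\sigma.$$
Over all corners, these simplices form a barycentric subdivision of $P$. Thus scenario $i$ is owned exactly once if $\zeta_i\in P$, and is not owned otherwise. Ownership and the assigned values depend only on the corner.

**Step 3: gluing.** Take corners from possibly different marked polytopes. Suppose that their cones are the maximal cones of a complete simplicial fan and that their marks agree on common subsets $\rho$. We claim that they are the corners of one marked polytope.

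Define $\varphi(b)=b^\top\omega_\sigma$ on $C_\sigma$. By (6), the value of $\varphi$ at the normal of $H\in\sigma$ is the right-hand side of $H$. Hence $\varphi$ is well defined and continuous.

Suppose that $\sigma=\rho\cup\{H\}$ and $\sigma'=\rho\cup\{H'\}$ share a *wall*, that is, a cone of dimension $r-1$. Let $\nu$ be normal to the wall and point toward $C_\sigma$. The points $\omega_\sigma,\omega_\rho,\omega_{\sigma'}$ lie on a line parallel to $\nu$. The normals of $H$ and $H'$ have positive and negative inner products with $\nu$, respectively. By (6), $\omega_\sigma-\omega_\rho$ is a positive multiple of $\nu$, and $\omega_{\sigma'}-\omega_\rho$ is a negative multiple.

The slope of $\varphi$ along a generic line therefore increases strictly at each wall. So $\varphi$ is convex, and its maximal domains of linearity are the cones $C_\sigma$. It is thus the support function of a polytope with this normal fan, whose facets are given by the halfspaces that occur in the corners. The facets of its face $\rho$ are the sets $\rho\cup\{H\}$ contained in some $\sigma$. Hence (6) places $\omega_\rho$ in the relative interior of that face, proving the claim.

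**Step 4: sweeps.** A *sweep* is a marked polytope with an ordering of its corners such that at most $W$ edges join any initial segment to the remaining corners. For a polygon, the cyclic order has this property with $W=2$.

A simple 3-polytope with at most $f$ facets has a cubic planar graph with at most $2f$ vertices. Every planar graph on $a$ vertices can be split into two nonadjacent parts of size at most $2a/3$ by removing at most $\sqrt{8a}$ vertices (Lipton and Tarjan, 1979). Order the two parts recursively, one after the other, and put the separator last. Summing the resulting geometric series gives $W=O(\sqrt f)$. Thus every given enclosure has a sweep.

Edges of the polytope correspond to walls of its normal fan. The *signature* of an initial segment consists of:

- the union $R$ of its cones;
- its *cut walls*, which separate its cones from the remaining cones;
- the marks $\omega_\rho$ of all faces $\rho$ of the cut walls.

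The boundary of $R$ is the union of the cut walls. Membership in $R$ changes exactly when a generic path crosses a cut wall, so the cut walls leave at most two possibilities for $R$. There are therefore $|\mathcal H|^{O(W)}$ signatures. A signature can be computed either from the initial segment alone or from the remaining corners alone.

Form a digraph on the signatures. For each step of each sweep, include an arc between the two successive signatures, labeled by the added corner, and identify equal arcs. The digraph has $|\mathcal H|^{O(W)}$ arcs. It is acyclic because $R$ grows along each arc.

**Step 5: every path from $R=\emptyset$ to $R=\mathbb R^r$ is a sweep.** Suppose that two sweeps share a signature other than these two. Combine the initial segment of the first with the remainder of the second. Their cones cover $\mathbb R^r$.

A cone $C_\sigma$ of the first part meets a cone $C_{\sigma'}$ of the second only in $\partial R$. There, both fans induce the same subdivision, namely the faces of the cut walls. Consequently $C_\sigma\cap C_{\sigma'}$ is the common face generated by $\sigma\cap\sigma'$, and it is a face of a cut wall. The marks on subsets of $\sigma\cap\sigma'$ therefore agree.

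By Step 3, the combined corners form a marked polytope. Its signatures are those of the first sweep up to the shared signature and those of the second thereafter. So it is again a sweep. Applying this splicing to the successive arcs of a path proves the assertion.

**Step 6: the formulation.** Replace each arc by a chain of binary decisions to retain or discard each scenario owned by its corner. Add to the nodes a counter in $[0,n]$ for the retained scenarios, and require a final count of at least $n-p$. This multiplies the size by $O(n^2)$.

For a complete path, let $y_t$ be the value assigned to row $t$, and let $z_i=0$ exactly for the retained scenarios. By Steps 2 and 5, $(y,z)$ is an affine function of the path's arc incidence vector. A retained scenario lies in the path's polytope $P$. Thus $h_{ti}\le\max_P\ell_t$, which gives $h_{ti}\le y_t$. Hence $(y,z)\in\mathcal Q$.

If $P$ encloses $S$, then retaining exactly $S$ gives $(y(S),z(S))$, by the choice of $\varepsilon$. The unit flows in an acyclic network form the convex hull of its paths. Their affine image is the required polytope $\mathcal D$. □

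*Proof of Theorem 9.* Instances with fewer than two factors are also two-factor instances. Let $\mathcal H$ consist of the halfspaces $\ell_t\le h_{ti}+\varepsilon/2$ and the facets of a box containing every $\zeta_i$ in its interior. Each feasible set is enclosed using at most $d+2r$ of them. Proposition 10 and (1) give both bounds for $\operatorname{conv}\mathcal Q$.

For the last bound, choose a tetrahedron $\Delta$ with the origin in its interior, so small that $|b_t^\top\zeta|<\varepsilon$ for all $t$ and $\zeta\in\Delta$. If $S$ has at most $k$ distinct points, then $\operatorname{conv}\{\zeta_i:i\in S\}+\Delta$ encloses $S$. This polytope has at most $4k$ vertices and hence at most $8k$ facets. Each facet is spanned by three of the at most $4n$ vertices of the tetrahedra $\zeta_i+\Delta$.

Proposition 10 thus applies with $|\mathcal H|=O(n^3)$ and $f=8k$. The projection of $\mathcal D$ contains every efficient point, so $\operatorname{conv}\mathcal Y=\operatorname{proj}_y\mathcal D+\mathbb R^d_+$. □

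**Corollary 11.** *For each rational $\tau\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge17$ and $N\ge2^{Ck}$. Among three-factor instances with risk level $\tau$, size at most $N$ and support number at most $k$, the largest value of $\operatorname{xc}(\operatorname{conv}\mathcal Y)$ is $N^{\Theta(\sqrt k)}$.*

*Proof.* Theorem 9 gives the upper bound. For the lower bound, apply Theorem 3 with $m=\lfloor\sqrt{k-1}/2\rfloor$ and $g=\lfloor\gamma\log N\rfloor$. Choose the constant $\gamma>0$ so that the size is at most $N$, and then choose $C$ so that $g\ge m^2$. □

## 5. A lower bound for four factors

The bound $N^{O(\sqrt d)}$ does not extend to four factors. We show this by realizing a clique reduction, of the kind used by Luedtke et al. (2010), with quartic polynomials.

**Theorem 12.** *For every even $d\ge4$, there is a four-factor instance with $n=d^2/2$ scenarios and a suitable risk level such that $\operatorname{xc}(\operatorname{conv}\mathcal Q)\ge1.5^{d/2}$.*

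*Proof.* Let $d=2m$, and let $E$ contain all pairs from $[1,d]$ except $\{j,j+m\}$ for $j\in[1,m]$. Use the scenarios
$$h_{t,\{u,v\}}=1-(t-u)^2(t-v)^2\quad(\{u,v\}\in E),\qquad h_{tu}=-(t-u)^4\quad(u\in[1,d]).$$
Each is $-t^4$ plus a polynomial in $t$ of degree at most three, whose four coefficients serve as the factors. There are $2m^2$ scenarios. Put $p=|E|-\binom m2$.

On the face where $z_u=0$ for all $u\in[1,d]$, we have $y\ge\mathbf 0$. Retaining $\{u,v\}$ then requires exactly $y_u,y_v\ge1$. At least $\binom m2$ pairs are retained, so $\sum_ty_t\ge m$.

Equality holds exactly when $y$ is the indicator vector of an $m$-clique of $E$ and the retained pairs are its edges. These cliques are the sets containing one element of each pair $\{j,j+m\}$. On the resulting face, the coordinates $y_j$ and $1-z_{\{i,j\}}$, for distinct $i,j\in[1,m]$, give $\mathrm{COR}(m)$. Theorem 2 completes the proof. □

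## 6. Conclusion

For equally likely scenarios, with repetitions allowed, two is the largest number of affine factors that guarantees a polynomial-size hull formulation. Three factors can force superpolynomial size. For polynomially many scenarios they still admit formulations subexponential in $d$, and four factors need not.

Our three-factor bounds for $\operatorname{conv}\mathcal Y$ match in terms of the support number, in the range of Corollary 11. They do not match in terms of $N$ alone, and we do not prove that the three-factor problem is NP-hard. Our construction needs weights exponential in the number of sites, so a stronger lower bound would require another way to force many choices with one cardinality constraint.
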